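# On voting over the abatement of riparian pollution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric rules allocate pollution permits along a river by letting each agent keep a share $\gamma$ of its accumulated claim and pass the rest downstream. We ask whether the agents can choose $\gamma$ by vote, when the river is linear and each agent has one vote and cares only about its own permits. The answer depends on how often claims *turn* from rising to falling, or back, along the river. With at most one turn, the median agent's favorite parameter is a majority winner. Our main result concerns a stretch of monotone claims preceded by at most $d$ turns: every cycle of amendments to $\gamma$ contains one that fails to benefit more than a fraction $1/(d+6\ln d+21)$ of the stretch, in the sense that more than this fraction does not gain. For $d\ge3$, no fraction above $1/(d-1)$ can be guaranteed, so the bound is asymptotically exact. Hence a supermajority that depends only on the number of turns ensures a stable rule. No supermajority share below one does so for all claims: for each $n\ge3$, there is an $n$-agent problem in which every $\gamma$ is overturned by more than $n-\sqrt{8n}-4$ votes.

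## 1. Introduction

A cap on discharges into a river has to be divided among the cities or regions on its banks. Normative principles can narrow down the ways of doing so, but they often leave a parameter undetermined. If the basin is governed by its riparians, that parameter is likely to be put to a vote.

The economic analysis of rivers has dealt with sharing water (Ambec and Sprumont, 2002), cleaning costs (Ni and Wang, 2007) and, recently, pollution permits (Yang et al., 2025). For the last problem, Martínez and Moreno-Ternero (2026a) characterize the *geometric rules*, which adapt rules for hierarchies due to Hougaard et al. (2017). Their axioms leave the retention share $\gamma$ free. In their case study, upstream cities gain from a high $\gamma$, the last city gains from a low one, and the cities in between have interior favorites. They do not consider voting.

In this paper, we ask how large a majority must be required to amend $\gamma$ if amendments are not to go round in circles. Although the parameter is one-dimensional, preferences over it can have many peaks. We find that the relevant measure of complexity is the number of *turns* of the claims profile.

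With at most one turn, simple majority works (Theorem 1). With two turns, it may already cycle. Nevertheless, cycles cannot be nearly unanimous unless there are many turns. Say that an agent *objects* to an amendment if it does not gain from it. In a stretch of monotone claims preceded by at most $d$ turns, every cycle contains an amendment to which a share of at least $(1-o(1))/d$ of the stretch objects, as $d$ grows (Theorem 2). Both the order and the leading constant are optimal (Theorem 3). With unrestricted claims, even a quota of $n-\sqrt{8n}-4$ votes out of $n$ may leave no geometric rule standing (Theorem 4).

The closest earlier work studies majority voting within families of taxation or revenue-sharing rules (Moreno-Ternero, 2011; Bergantiños and Moreno-Ternero, 2023). Its positive results rest on single-crossing preferences (Gans and Smart, 1996). Theorem 1 follows that tradition, whereas the other theorems concern profiles for which single-crossing fails.

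On supermajorities, Greenberg (1979) shows that the threshold for stability is $d/(d+1)$ when preferences are convex on a compact convex set of dimension $d$. Caplin and Nalebuff (1988) lower the threshold to about 64% for Euclidean preferences with a concave density of ideal points. Neither result applies here, as preferences over $\gamma$ are not convex. Passing to the convex hull of the geometric allocations does not help, because it has dimension $n-1$. Within a monotone stretch our preferences are *two-crossing*, but that property alone is compatible with any majority tournament (Constantinescu and Wattenhofer, 2022). Our results show that, for such a stretch, the number of turns asymptotically plays the role of Greenberg's dimension. To our knowledge, voting over geometric river rules has not been studied before.

Three caveats are in order. First, the asymptotically exact bound counts objections within one monotone stretch. For the whole river, we only place the guaranteed share between the orders $1/d^2$ and $1/d$. Second, equal voting weights are essential, as we show. Third, our negative results are worst cases, in which the gains from an amendment may be very small.

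Section 2 presents the model and Section 3 the results. Section 4 treats the Tuojiang Basin, Section 5 considers weighted votes, and Section 6 concludes. Proofs are in the Appendix.

## 2. The model

A set of **agents** $N=\{1,\dots,n\}$, with $n\ge3$, is ordered from the source of a river to its mouth. A **problem** consists of **claims** $c\in\mathbb R^n_+$ and a **budget** $E$ such that $0<E\le C=\sum_i c_i$. We assume that $c_1>0$. Agents upstream of the first positive claim would get nothing under any of the rules below.

**Geometric rules** (Martínez and Moreno-Ternero, 2026a). For $\gamma\in[0,1]$ and $q=1-\gamma$,
$$
\varphi_i^\gamma(c,E)=\frac EC\,\gamma\sum_{k\le i}q^{\,i-k}c_k\quad(i<n),\qquad
\varphi_n^\gamma(c,E)=\frac EC\sum_{k\le n}q^{\,n-k}c_k .
$$

An **amendment** $\gamma\to\gamma'$ replaces one parameter by another. Agent $i$ **supports** it if $\varphi_i^{\gamma'}(c,E)>\varphi_i^\gamma(c,E)$, and **objects** otherwise. A **cycle** is a finite sequence of amendments $\gamma_1\to\gamma_2\to\dots\to\gamma_m\to\gamma_1$.

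Given a **quota** $Q$, an amendment **passes** if at least $Q$ agents support it. A parameter is **stable** if no amendment from it passes. It is a **majority winner** if no amendment from it has more than $n/2$ supporters.

Let $\Delta_i=c_i-c_{i-1}$, with $c_0=0$. Rearranging the definition gives $\varphi_i^\gamma(c,E)=\frac EC\,(c_i+v_i(q))$ for each $i<n$, where
$$
v_i(q)=-\sum_{k\le i}\Delta_k\,q^{\,i-k+1},\qquad\text{so that}\qquad v_i(q)=q\,\big(v_{i-1}(q)-\Delta_i\big).\tag{1}
$$
Thus, $v_i$ represents the preferences of agent $i<n$. Agent $n$ always prefers a lower $\gamma$.

A **reach** is a set of consecutive agents in $\{1,\dots,n-1\}$ whose increments $\Delta_i$ are all nonnegative or all nonpositive. The profile $c$ has **at most $d$ turns** if $\{1,\dots,n-1\}$ can be partitioned into at most $d+1$ reaches. In particular, at most one turn means that $(c_1,\dots,c_{n-1})$ is single-peaked. A reach is **preceded by at most $d$ turns** if the agents upstream of it can be partitioned into at most $d$ reaches.

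**Example 1.** The profile $c=(100,0,0,19,0)$ has two turns. With $E=119$, the awards are as follows.

| $\gamma$ | Agent 1 | Agent 2 | Agent 3 | Agent 4 | Agent 5 |
|---|---|---|---|---|---|
| 0.25 | 25 | 18.75 | 14.06 | 15.30 | 45.89 |
| 0.60 | 60 | 24.00 | 9.60 | 15.24 | 10.16 |
| 0.74 | 74 | 19.24 | 5.00 | 15.36 | 5.40 |

The amendments in the cycle $0.74\to0.60\to0.25\to0.74$ are supported by the majorities $\{2,3,5\}$, $\{3,4,5\}$ and $\{1,2,4\}$, respectively.

## 3. Quotas and stability

We begin with the benchmark case, which shows that Example 1 needs both of its turns.

**Theorem 1.** *If $c$ has at most one turn, then agent $\lceil n/2\rceil$ supports every amendment that has more than $n/2$ supporters. Hence no cycle consists only of such amendments, and each parameter maximizing that agent's award is a majority winner.*

Our main result allows for any number of turns. For each integer $d\ge1$, let
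$$
\Lambda(d)=d+6\ln d+21 .
$$

**Theorem 2.** *Let $R$ be a reach preceded by at most $d$ turns. Then every cycle contains an amendment to which more than $|R|/\Lambda(d)$ members of $R$ object.*

The guaranteed share does not depend on the number of agents, the sizes of the claims, or the length of the cycle.

The idea of the proof is as follows. If every amendment in a cycle meets little objection, we can extract a chain of increases in $\gamma$, each opposed by a short block of neighbors. These blocks travel upstream across most of the reach. Each time they advance, on average, by one block length, we obtain a further parameter at which the award of one fixed agent is tightly constrained. A rule of signs shows that $d$ turns cannot meet $d+1$ such constraints.

Applying Theorem 2 to the longest reach yields a quota for the whole river.

**Corollary 1.** *Suppose that $c$ has at most $d$ turns and*
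$$
Q\ \ge\ n-\frac{n-1}{(d+1)\Lambda(d)} .
$$
*Then no cycle consists only of amendments that pass, and a stable parameter exists.*

The next result shows how little room there is to improve Theorem 2.

**Theorem 3.** *Let $m\ge2$ and $\ell\ge1$ be integers.*

*(i) There is a problem with $n=m\ell+m+2$ agents, in which $R=\{m+2,\dots,n-1\}$ is a reach, and there is a cycle each of whose amendments has at most $\ell+1$ objectors in $R$.*

*(ii) There is a problem with $n=m\ell+2m+2$ agents, in which $R=\{2m+2,\dots,n-1\}$ is a reach, and every $\gamma\in[0,1]$ admits an amendment with at most $\ell+1$ objectors in $R$.*

*In both cases $|R|=m\ell$, and all claims can be taken arbitrarily close to $1$.*

Take $m=d-1$ in (i) and let $\ell$ grow. It follows that, for $d\ge3$, the number $\Lambda(d)$ in Theorem 2 cannot be replaced by any number below $d-1$. The optimal share is therefore $(1+o(1))/d$ as $d\to\infty$.

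Part (ii) concerns the entire family of geometric rules. Balancing $m$ against $\ell$ gives our last theorem.

**Theorem 4.** *For each $n\ge3$, there is a problem with $n$ agents and positive claims in which every $\gamma\in[0,1]$ admits an amendment with more than $n-\sqrt{8n}-4$ supporters.*

In particular, there is no $\alpha<1$ such that the quota $\alpha n$ guarantees a stable geometric rule in all problems.

## 4. Case study

Yang et al. (2025) and Martínez and Moreno-Ternero (2026a) consider six cities on the Tuojiang River: Deyang, Chengdu, Ziyang, Neijiang, Zigong and Luzhou. Their claims are
$$
c=(4.17,\ 53.98,\ 2.13,\ 3.30,\ 2.48,\ 15.18).
$$
This profile has three turns, so Theorem 1 does not apply, and Corollary 1 is informative only for much larger electorates. The vote can nevertheless be solved directly from (1).

Deyang and Chengdu always prefer a lower $q$, and Luzhou a higher one. For the other cities,
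$$
v_3=51.85q-49.81q^2-4.17q^3,\qquad v_4=q(v_3-1.17),\qquad v_5=q(v_4+0.82).
$$
The function $v_3$ is concave and peaks at $q\approx0.490$. The function $v_4$ falls slightly below zero, rises to a peak at $q\approx0.636$, and then falls. It is positive between the two peaks. Finally, $v_5'\ge0.82-2.34q+20q^2>0$ on $[0,0.637]$.

Between the two peaks, the three upstream cities object to any increase in $q$, and the three downstream cities to any decrease. From any other value, four cities support moving to the nearer peak. The majority winners therefore form the interval $\gamma\in[0.36,0.51]$, up to rounding.

Martínez and Moreno-Ternero (2026a) suggest selecting $\gamma$ so that no city receives more than its claim, and report that this requires $\gamma\ge0.989$. Each such parameter loses to Ziyang's favorite by four votes to two.

## 5. Further insights

Basin committees might weight votes, for instance by population. Bounds that come from dimension, such as Greenberg's, are insensitive to weights. Theorem 2 is of a different nature, as the next result shows.

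**Proposition 1.** *For each $m\ge3$, there are a problem with two turns, a group of $m$ agents, and a cycle each of whose amendments is supported by all but one member of the group.*

If the group holds nearly all the weight, each amendment receives a share of the votes close to $1-1/m$ or larger. Thus, with arbitrary weights, no supermajority share below one excludes cycles in all problems with two turns.

The geometric rules for water rights in Martínez and Moreno-Ternero (2026b) are given by the formula in Section 2, with inflows as claims and $E=C$. Since $E$ does not affect preferences, all our results hold in that setting too.

## 6. Discussion

We have studied whether riparians can select a geometric rule by vote. The results offer a new way to compare these rules with those of Yang et al. (2025), which average the proportional allocation and the one giving everything to the mouth. If all claims are positive, every agent but the last ranks the proportional rule first among the averaging rules. A vote on that family is stable, but it discards the compromise. A vote on the geometric family can sustain an interior compromise, as in the Tuojiang Basin, but its stability depends on the shape of the claims.

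Two questions remain open. For a long river with $d$ turns, the share of all agents that must object somewhere in a cycle is at least of order $1/d^2$ (Corollary 1) and at most of order $1/d$ (Theorem 3). We have not determined the exact order. We also do not know whether the order $\sqrt n$ in Theorem 4 can be reduced.

## Appendix. Proofs of the results

We identify each rule with $q=1-\gamma$. Intervals of agents are intervals of integers.

### Proof of Theorem 1

The argument is an instance of the variation-diminishing property of geometric kernels (Karlin, 1968).

Let $0\le q<p\le1$. For $i<n$, let $\delta_i=v_i(q)-v_i(p)$ and $w_i=\sum_{k\le i}\Delta_kq^{i-k}$. With $w_0=\delta_0=0$,
$$
w_i=qw_{i-1}+\Delta_i,\qquad \delta_i=p\,\delta_{i-1}+(p-q)w_i .
$$
The sequence $(\Delta_i)$ starts with a positive term, is nonnegative up to some index, and is nonpositive afterwards. By the first recursion, so is $(w_i)$. By the second, $p^{-i}\delta_i$ is positive up to some index and nonincreasing afterwards.

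Moreover, agent $n$ strictly prefers $p$. Hence the agents who strictly prefer $q$ form an initial segment of $N$, and those who strictly prefer $p$ form a final segment. Any such segment with more than $n/2$ members contains agent $\lceil n/2\rceil$. ∎

### Two lemmas

For a finite set $S\subset\mathbb R$, the divided difference of a function $F$ on $S$ is
$$
F[S]=\sum_{\sigma\in S}\frac{F(\sigma)}{\prod_{x\in S\setminus\{\sigma\}}(\sigma-x)} .
$$

The first lemma is a variant of the Descartes–Laguerre rule of signs. It uses the classical fact that a nonzero linear combination of $r$ real exponentials has at most $r-1$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V).

**Lemma 1.** *Let $F(s)=-\sum_k\Delta_ke^{sy_k}$ be a finite sum. Suppose that $z_1<\dots<z_\nu<0$, with $\nu\ge0$, satisfy $\Delta_k\prod_i(y_k-z_i)\ge0$ for each $k$. Then, for any distinct $\sigma_0,\dots,\sigma_\nu$, the numbers $F[\sigma_0,\dots,\sigma_i]$, $0\le i\le\nu$, are not all positive.*

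*Proof.* Choose a nonzero $P(y)=\sum_{j=0}^\nu p_je^{\sigma_jy}$ vanishing at $z_1,\dots,z_\nu$. These zeros are simple and there are no others. We may thus assume that $P$ has the sign of $\prod_i(y-z_i)$.

Let $P_0=P$ and $P_{i+1}=P_i'-\sigma_iP_i$. Then
$$
P_i(y)=\sum_jp_j\prod_{l<i}(\sigma_j-\sigma_l)\,e^{\sigma_jy}
$$
involves at most $\nu+1-i$ exponentials.

We claim that, for $i\le\nu$, the function $P_i$ has exactly $\nu-i$ real zeros, all simple and negative, and $P_i(0)>0$. This holds for $i=0$. Suppose that it holds for some $i<\nu$, and let $z$ be the largest zero of $P_i$. Then $P_{i+1}(z)=P_i'(z)>0$. Rolle's theorem, applied to $e^{-\sigma_iy}P_i(y)$, gives $\nu-i-1$ distinct zeros of $P_{i+1}$ to the left of $z$. These must be simple and there can be no others, so $P_{i+1}(0)>0$. The claim follows.

By Newton's interpolation formula,
$$
\sum_{i=0}^\nu P_i(0)\,F[\sigma_0,\dots,\sigma_i]=\sum_jp_jF(\sigma_j)=-\sum_k\Delta_kP(y_k)\le0 .
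$$
As each $P_i(0)$ is positive, the lemma follows. ∎

Given $d\ge1$, define
$$
H=1+\tfrac12+\dots+\tfrac1d,\qquad \kappa=\lceil3H\rceil+4,\qquad \lambda=\kappa+\tfrac{d+5}2 .
$$

**Lemma 2.** *Let $S$ be a nonempty set of at most $d+1$ real numbers, partitioned into blocks of one or two points. Suppose that points in the same block are less than $1$ apart, and points in different blocks are at least $1$ apart. Let $F$ be positive on $S$. Suppose that, for $\sigma<\sigma'$ in $S$, the slope*
$$
\frac{\ln F(\sigma')-\ln F(\sigma)}{\sigma'-\sigma}
$$
*is at least $\kappa$, and that it is at most $\kappa+\lambda$ when $\{\sigma,\sigma'\}$ is a block. Then $F[S]>0$.*

*Proof.* Let $K=\kappa+\lambda+2H$. Since $\ln(d+1)\le H\le d$,
$$
\kappa-2H\ge H+4,\qquad 4K\le32H+2d+50<54(d+1)<e^{H+4}.\tag{2}
$$

For a block $g$, let $\omega_g(s)=\prod_{x\in S\setminus g}|s-x|^{-1}$ and $f_g=F\omega_g$. Let $T_g$ be the contribution of $g$ to the sum defining $F[S]$. Then $T_g=\pm f_g(\sigma)$ if $g=\{\sigma\}$, and
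$$
T_g=\pm\frac{f_g(\sigma')-f_g(\sigma)}{\sigma'-\sigma}\quad\text{if }g=\{\sigma,\sigma'\}.
$$
The sign is $+$ for the highest block.

If $s$ lies in the convex hull of $g$, the $i$-th block on either side of $g$ is at distance at least $i$ from $s$. The sum of $1/|s-x|$ over the points $x$ on one side is therefore at most $2H$, and $|(\ln\omega_g)'(s)|\le2H$. Hence the slope of $\ln f_g$ across a two-point block lies in $[1,K]$. Using $e^x-1\ge x$ and $1-e^{-x}\le x$, we obtain, for every block,
$$
f_g(\min g)\le|T_g|\le K f_g(\max g).
$$
Moreover, $T_g>0$ for the highest block.

Now let $g'$ be the block immediately above $g$. Set $\sigma=\max g$, $\sigma'=\min g'$ and $\theta=\sigma'-\sigma\ge1$. Consider the ratio $\omega_g(\sigma)/\omega_{g'}(\sigma')$.

- The points above $g'$ contribute a factor of at most $1$.
- The points below $g$ contribute $\prod_x\big(1+\theta/(\sigma-x)\big)\le e^{2H\theta}$.
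- The points of $g$ and $g'$ contribute $\prod_{x\in g}(\sigma'-x)\big/\prod_{x\in g'}(x-\sigma)\le1+\theta$.

Therefore,
$$
\frac{f_g(\sigma)}{f_{g'}(\sigma')}\le(1+\theta)e^{-(\kappa-2H)\theta}\le2e^{-H-4}.
$$
By (2), $|T_g|\le|T_{g'}|/2$. The positive contribution of the highest block thus exceeds the sum of the absolute values of all the others. ∎

### Proof of Theorem 2

Fix a cycle, and let $D$ be the largest number of members of $R$ objecting to one of its amendments. No agent can gain at every step, so $D\ge1$. Suppose, by contradiction, that $|R|\ge D\Lambda(d)$. Let
$$
h=2\kappa D,\qquad L=h+(d+5)D=2\lambda D .
$$
Since $H\le1+\ln d$, we have $L\le D\Lambda(d)\le|R|$. Relabel the agents so that $R$ begins with agents $1,\dots,L$. Those upstream of $R$ now have nonpositive labels.

From here on we only use (1), which makes sense for arbitrary real increments. Changing the sign of every increment and reversing the cycle preserves the sets of objectors in $R$. We may thus assume that $\Delta_t\ge0$ on $[1,L]$. Support is defined by strict inequalities, so after a small perturbation we may also assume that the values of $q$ in the cycle lie in $(0,1)$.

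Let $\mathcal A$ be the finite set of these values. Each $a\in\mathcal A$ has a *successor* $b\in\mathcal A$ such that $v_t(b)>v_t(a)$ for all but at most $D$ agents $t\in[1,L]$.

**Step I. Pairwise comparisons.**

By (1), if $t\in[1,L]$ and $v_{t-1}(q)\le0$, then $v_t(q)\le0$. Hence $\{t\in[1,L]:v_t(q)>0\}=[1,\tau(q)]$ for some $\tau(q)\in[0,L]$.

For $b<a$ in $\mathcal A$, let
$$
\delta_t=v_t(b)-v_t(a),\qquad J(a,b)=\{t\in[1,L]:\delta_t\le0\}.
$$
By (1),
$$
\delta_t=b\,\delta_{t-1}-\Big(1-\frac ba\Big)v_t(a)=a\,\delta_{t-1}-\Big(\frac ab-1\Big)v_t(b).
$$
Thus, $b^{-t}\delta_t$ decreases up to $t=\tau(a)$ and is nondecreasing afterwards. The same holds for $a^{-t}\delta_t$ and $\tau(b)$. This has two consequences.

(a) Both $J(a,b)$ and $\{t\in[1,L]:v_t(a)>v_t(b)\}$ are intervals.

(b) If $J(a,b)$ is nonempty and does not contain $1$, then it contains $\tau(a)$ and $\tau(b)$. In that case $v_{\tau(b)}(a)\ge v_{\tau(b)}(b)>0$, so $\tau(b)\le\tau(a)$.

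**Step II. A monotone chain.**

Let $M=[D+1,L-D]$. Say that $a'$ *dominates* $a$ if $v_t(a')>v_t(a)$ for each $t\in M$. This is a strict partial order on $\mathcal A$.

Let $a$ be undominated, and let $b$ be a successor of $a$. Clearly $b\ne a$. If $b>a$, then by (a) the supporters of $a\to b$ form an interval that misses at most $D$ points of $[1,L]$. This interval contains $M$, which is impossible. Thus $b<a$, and $J(a,b)$ is an interval of at most $D$ points that meets $M$. It cannot contain $1$, so it contains $\tau(a)$ by (b).

Suppose, in addition, that $h+D\le\tau(a)<L-2D$. Then $J(a,b)\subset[h+1,L-D-1]$, so it contains neither endpoint of $M$. Let $a'$ be an undominated element that equals or dominates $b$. We have $v_t(a')>v_t(a)$ on $M\setminus J(a,b)$, and in particular at both endpoints of $M$.

If $a'>a$, then (a) implies that $a'$ dominates $a$. Hence $a'<a$. The interval $J(a,a')$ meets $M$, because $a$ is undominated, and it avoids the endpoints of $M$. So it is a nonempty subset of $J(a,b)$, and (b) applies to it.

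To start the chain, let $a_0$ maximize $v_{L-3D}$ over $\mathcal A$. It is undominated. If $b$ is its successor, then $J(a_0,b)$ contains both $L-3D$ and $\tau(a_0)$. Therefore,
$$
h+(d+1)D=L-4D<\tau(a_0)<L-2D .
$$
Iterate the passage from $a$ to $a'$ for as long as $\tau(a)\ge h+D$. By (b), $\tau$ does not increase along the way. As $\mathcal A$ is finite, we obtain $a_0>a_1>\dots>a_r$ with
$$
\tau(a_0)-\tau(a_r)>dD.\tag{3}
$$
For each $j<r$, we have $\tau(a_j)\ge h+D$. Moreover, $J_j=J(a_j,a_{j+1})$ is an interval of at most $D$ points, all greater than $h$, that contains $\tau(a_j)$ and $\tau(a_{j+1})$. In particular,
$$
\tau(a_j)-\tau(a_{j+1})<D.\tag{4}
$$

Since $h\notin J_j$ and $h<\tau(a_j)$, we have $0<v_h(a_j)<v_h(a_{j+1})$. For a bound in the other direction, let $t=\tau(a_{j+1})\in J_j$, so that $0<v_t(a_{j+1})\le v_t(a_j)$. By (1),
$$
v_h(q)=q^{h-t}v_t(q)+\sum_{i=h+1}^t\Delta_i\,q^{h+1-i}.
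$$
Comparing the terms one by one at $q=a_j$ and $q=a_{j+1}$ gives
$$
1<\frac{v_h(a_{j+1})}{v_h(a_j)}\le\Big(\frac{a_j}{a_{j+1}}\Big)^L.\tag{5}
$$

**Step III. The chain is spread out.**

Let $s_j=-2D\ln a_j$, so that $s_0<\dots<s_r$. We claim that
$$
j<k\ \text{ and }\ s_k-s_j<2\quad\Longrightarrow\quad\tau(a_k)\ge\tau(a_j)-D.\tag{6}
$$

Let $u=\tau(a_j)-D\ge h$. By (1), $v_{u+D}=X-B$, where
$$
X(q)=q^Dv_u(q),\qquad B(q)=\sum_{l=1}^D\Delta_{u+l}\,q^{D+1-l}.
$$
Let $\beta=B(a_j)\ge0$. We show by induction that
$$
X(a_i)>\beta\Big(1-\frac{s_i-s_j}2\Big)\qquad(j\le i\le k).\tag{7}
$$
For $i=j$, this says that $v_{\tau(a_j)}(a_j)>0$. Assume (7) for some $i<k$, and let $\theta=(s_{i+1}-s_i)/2$, so that $(a_{i+1}/a_i)^D=e^{-\theta}$. The interval $J_i$ cannot contain both $u$ and $u+D$.

- If $u\notin J_i$, then $X(a_{i+1})>e^{-\theta}X(a_i)$. The right-hand side of (7) lies in $[0,\beta]$, so multiplying it by $e^{-\theta}$ lowers it by at most $\theta\beta$.
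- If $u+D\notin J_i$, then $X(a_{i+1})>X(a_i)-\big(B(a_i)-B(a_{i+1})\big)$. The polynomial $B$ has nonnegative coefficients and degree at most $D$. Hence $B(a_i)-B(a_{i+1})\le(1-e^{-\theta})B(a_i)\le\theta\beta$.

In both cases, (7) holds for $i+1$. At $i=k$ it gives $v_u(a_k)>0$, which proves (6).

We now divide $0,\dots,r$ into consecutive groups and assign a block of points to each. Let $j$ be the first index not yet in a group.

- If $j=r$ or $s_{j+1}\ge s_j+1$, the group is $\{j\}$ and its block is $\{s_j\}$.
- Otherwise, the group is $\{k\ge j:s_k<s_j+2\}$ and its block is $\{s_j,s_{j+1}\}$.

Points in the same block are less than $1$ apart, and points in different blocks are at least $1$ apart.

Consider the fall in $\tau$ from the first index of a group to the first index of the next one, or to $r$ for the last group. By (4) and (6), it is at most $D$ times the size of the group's block. By (3), the blocks therefore contain at least $d+1$ points in total. Let $\sigma_0<\dots<\sigma_d$ be the first $d+1$ of them.

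**Step IV. The contradiction.**

Define
$$
F(s)=e^{\kappa s}\,v_h\big(e^{-s/(2D)}\big)=-\sum_{k\le h}\Delta_k\,e^{sy_k},\qquad y_k=\frac{k-1}{2D}.
$$
The function $F$ is positive at each $s_j$. By (5), the slope of $\ln F$ between $s_j$ and $s_{j+1}$ lies in $[\kappa,\kappa+\lambda]$. Lemma 2 then gives $F[\sigma_0,\dots,\sigma_i]>0$ for each $i\le d$.

On the other hand, $\Delta_k\ge0$ for $1\le k\le h$, and the agents $k\le0$ form at most $d$ reaches. Give $[1,h]$ the sign $+$, and give each upstream reach a sign that agrees weakly with its increments. Wherever the sign changes, between agents $k$ and $k+1$, choose a point in $(y_k,y_{k+1})$. This produces $z_1<\dots<z_\nu<0$, with $\nu\le d$, such that $\Delta_k\prod_i(y_k-z_i)\ge0$ for each $k\le h$. This contradicts Lemma 1. ∎

### Proof of Corollary 1

Some reach has at least $(n-1)/(d+1)$ members and is preceded by at most $d$ turns. By Theorem 2, every cycle contains an amendment with fewer than $Q$ supporters.

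Existence follows by a standard argument (Bergstrom, 1975). For each $\gamma'$, the set of those $\gamma$ for which $\gamma\to\gamma'$ passes is open in $[0,1]$. If no parameter were stable, finitely many of these sets would cover $[0,1]$. Among the corresponding values of $\gamma'$ there would be a cycle of amendments that pass. ∎

### Proof of Theorem 3

We first work with arbitrary real increments and with all $q\ge0$. Step III turns the construction into a problem with positive claims.

**Step I. The reach.**

Let $T$ be the number of agents upstream of $R$, and let $A=v_T$. Set all increments in $R$ equal to $1$. By (1), the $t$-th member of $R$ has utility
$$
v_{T+t}(q)=q^tA(q)-(q+\dots+q^t),\qquad1\le t\le m\ell.\tag{8}
$$
We shall choose $0<q_1<\dots<q_m=1/2$ and arrange that $A(q_j)=q_j^{-j\ell}$. The value of (8) at $q_j$ is then
$$
V_t(j)=q_j^{\,t-j\ell}-(q_j+\dots+q_j^t).
$$
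Note that $V_t(m)>0$ for each $t\le m\ell$, and that $V_t(j)<0$ for $t>j\ell$. As $q_j\to0$, the value $V_t(j)$ tends to $+\infty$ if $t<j\ell$, and to $0$ if $t>j\ell$.

For $j=m-1,\dots,1$ in turn, we can thus take $q_j$ so small that $V_t(j)>V_t(j+1)$ whenever $t\notin[j\ell,(j+1)\ell]$. Also, $V_t(m)>0>V_t(1)$ for $t>\ell$. Hence each amendment in
$$
q_m\to q_{m-1}\to\dots\to q_1\to q_m\tag{9}
$$
has at most $\ell+1$ objectors in $R$.

**Step II. The upstream agents.**

By (1), any polynomial of degree $T$ with leading coefficient $-1$ and no constant term equals $v_T$ for suitable real increments with $\Delta_1=1$. Let $I$ be the polynomial of degree less than $m$ such that $q_jI(q_j)=q_j^{-j\ell}$ for each $j$. Let $\Pi(q)=\prod_j(q-q_j)$.

For (i), take $T=m+1$ and $A(q)=q\,\big(I(q)-\Pi(q)\big)$. Then (9) is the required cycle.

For (ii), take $T=2m+1$ and $A(q)=q\,\big(I(q)-W\,\Pi(q)^2\big)$, with $W>0$ to be chosen. This polynomial is realized in the same way, now with $\Delta_1=W$. For $q\ge0$, expression (8) is at most
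$$
q^{t+1}I(q)-(q+\dots+q^t).
$$
This bound is continuous, does not depend on $W$, and equals $V_t(j)$ at $q_j$. Therefore, each $q_j$ has an open neighborhood $U_j$, independent of $W$, with the following property: from any $q\in U_j$, the amendment to the successor of $q_j$ in (9) has at most $\ell+1$ objectors in $R$.

The function $I/\Pi^2$ is bounded on $[0,\infty)\setminus\bigcup_jU_j$. For $W$ large, $A\le0$ on that set. There, (8) is nonpositive for each $t$, so every member of $R$ supports the amendment to $q_m$.

**Step III. Positive claims.**

For $\rho\in(0,1)$, let $\hat\Delta_k=\rho^{k-1}\Delta_k/\Delta_1$. The associated utilities satisfy
$$
\hat v_i(\rho q)=\rho^{\,i}v_i(q)/\Delta_1 .
$$
All comparisons are thus preserved when each $q$ is replaced by $\rho q$. Every point of $[0,1]$ has the form $\rho q$ with $q\ge0$, and each $\rho q_j$ lies in $(0,1)$.

Finally, the claims $c_i=\sum_{k\le i}\hat\Delta_k$, for $i<n$, tend to $1$ as $\rho\to0$. Take $\rho$ small, $c_n=1$ and any $E\in(0,C]$. ∎

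### Proof of Theorem 4

Let $m=\lceil\sqrt{n/2}\,\rceil\ge2$. If $n\le2m+2$, then $n<\sqrt{8n}+4$ and there is nothing to prove.

Otherwise, let $\ell=\lceil(n-2m-2)/m\rceil$. Take the problem in Theorem 3(ii), keep its first $n-1$ claims, and set $c_n=1$ and $E=C$. By (1), the preferences of the first $n-1$ agents are unchanged.

Every parameter then admits an amendment with at most $(2m+1)+(\ell+1)+1$ objectors. As $2m<\sqrt{2n}+2$ and $\ell<\sqrt{2n}-1$, this number is less than $\sqrt{8n}+4$. ∎

### Proof of Proposition 1

Let $K$ be a large integer, $\eta=K^{-4m}$ and $n=K^{2m-1}+3$. The profile $c=(1,0,\eta,2\eta,3\eta,\dots)$ has two turns. By (1),
$$
v_{t+2}(q)=(1-q)\,q^{t+1}-\eta\,(q+\dots+q^t).
$$
Let $\gamma_k=K^{-2k}$ for $1\le k\le m$, and $t_j=K^{2j+1}$ for $0\le j<m$. Let $K\to\infty$.

- If $k>j$, then $\gamma_kt_j\le1/K$ and $\eta t_j=o(\gamma_k)$. Hence $v_{t_j+2}(1-\gamma_k)\sim\gamma_k$.
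- If $k\le j$, then $(1-\gamma_k)^{t_j}\le e^{-K}$. Hence $v_{t_j+2}(1-\gamma_k)\sim-\eta/\gamma_k$.

For $K$ large, agent $t_j+2$ therefore has the ranking
$$
\gamma_{j+1}\succ\dots\succ\gamma_m\succ\gamma_1\succ\dots\succ\gamma_j .
$$
Exactly one of these $m$ agents objects to each amendment in $\gamma_m\to\dots\to\gamma_1\to\gamma_m$. ∎

## References

Ambec, S., Sprumont, Y. (2002). Sharing a river. *Journal of Economic Theory* 107, 453–462.

Bergantiños, G., Moreno-Ternero, J.D. (2023). Decentralized revenue sharing from broadcasting sports. *Public Choice* 194, 27–44.

Bergstrom, T.C. (1975). Maximal elements of acyclic relations on compact sets. *Journal of Economic Theory* 10, 403–404.

Caplin, A., Nalebuff, B. (1988). On 64%-majority rule. *Econometrica* 56, 787–814.

Constantinescu, A., Wattenhofer, R. (2022). Voting in two-crossing elections. arXiv:2205.00474.

Gans, J.S., Smart, M. (1996). Majority voting with single-crossing preferences. *Journal of Public Economics* 59, 219–237.

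Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. *Econometrica* 47, 627–636.

Hougaard, J.L., Moreno-Ternero, J.D., Tvede, M., Østerdal, L.P. (2017). Sharing the proceeds from a hierarchical venture. *Games and Economic Behavior* 102, 98–110.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Martínez, R., Moreno-Ternero, J.D. (2026a). On the fair abatement of riparian pollution. arXiv:2603.04345.

Martínez, R., Moreno-Ternero, J.D. (2026b). The geometric adjudication of water rights in international rivers. arXiv:2601.04150.

Moreno-Ternero, J.D. (2011). Voting over piece-wise linear tax methods. *Journal of Mathematical Economics* 47, 29–36.

Ni, D., Wang, Y. (2007). Sharing a polluted river. *Games and Economic Behavior* 60, 176–186.

Pólya, G., Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Yang, Y., Ansink, E., Gudmundsson, J. (2025). How to pollute a river if you must. *Journal of Environmental Economics and Management* 130, 103105.
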